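# Optimal Patch-Level Differential Privacy via Adaptive Cropping

Claude

*Autonomous unpublished manuscript*

## Abstract

Random cropping amplifies patch-level differential privacy because a small crop rarely contains the sensitive patch. A small crop also hides context that the model may need. We ask how accurately the gradient of the *uncropped* images can be released, and whether a well-tuned crop size attains this accuracy. For dense prediction, we answer both questions. Under $\mu$-Gaussian differential privacy with $d$ parameters, the optimal error is, up to an absolute constant, the cost of shrinking the context windows until they avoid $\sqrt d/\mu$ adversarially placed patches. It is attained by a mechanism that chooses crop sizes from the image content and is private for every model. When the need for context decays polynomially, we derive the minimax rates, together with the best rate attainable with any fixed number of crop shapes. Under uniform quadratic decay, random cropping has error at least of order $\sqrt\eta$, whatever its hyperparameters and accountant, while the optimum is $\eta\log(1/\eta)$. Here $\eta$ is the optimal error when no context is needed.

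## 1 Introduction

Sensitive content in images is often confined to a small region, such as a face. Durmaz et al. (2026) formalize this as *patch-level* differential privacy (DP). They show that random cropping multiplies the sampling rate of DP-SGD (Abadi et al., 2016) by the probability that a crop meets the private patch, and that their bound is tight for this algorithm.

Smaller crops thus require less noise, but they also change the objective. A segmentation network is typically deployed on whole images, and its gradient at a pixel can depend on distant content. The usual response is to tune the crop size. This leaves a basic question open: **what is the optimal trade-off between context and patch-level privacy, and does any crop size attain it?**

Our starting point is that a large crop is costly only to the extent that it *changes* the gradient obtained from a smaller one. We therefore grow a window around each location until some patch has accumulated too much influence. Content-dependent crops fall outside the existing amplification analysis, but we show that this rule has small sensitivity without any assumption on the model. Specifically, we:

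- introduce adaptive cropping and bound its error on every model and dataset (Theorem 1),
- prove a matching lower bound for every pattern of context dependence, with no logarithmic gap (Theorem 2),
- derive the minimax rates under polynomial decay (Theorem 3),
- determine the optimal exponent with $J$ crop shapes, and show that under uniform decay every fixed $J$ is polynomially suboptimal (Theorem 4).

The results also cover the excess loss of convex training.

## 2 Related Work

**Privacy for Structured Data.** The closest work is that of Durmaz et al. (2026), whose neighboring relation we adopt. Schuchardt et al. (2025) analyze the analogous sampling of subsequences in forecasting, where shorter contexts give more privacy. Both works analyze a given algorithm, whereas we optimize over all algorithms. Ghazi et al. (2023) study algorithms for the related notion of per-attribute privacy.

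**Instance-Specific Error.** Benchmarks that depend on the input are developed by Asi and Duchi (2020), and for means by Huang et al. (2021). Dong, Fang et al. (2022) and Dong et al. (2023) truncate sums whose terms involve several individuals, with error governed by the largest individual contribution up to logarithmic factors. Privacy wrappers handle arbitrary functions by evaluating them after deleting records (Linder et al., 2025). For vector outputs, Afzali et al. (2026) delete up to roughly $d^{2.5}/\varepsilon$ records. Our benchmark concerns cropping rather than deletion, and the geometry of crops lets us attain it with a near-linear number of model evaluations.

**Multiscale Methods.** Telescoping across scales comes from multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Murata and Suzuki (2023) clip gradient differences between iterates. Our stopping rule draws on the Calderón–Zygmund decomposition, the method of Lepski (1991), and individual privacy filters (Feldman and Zrnic, 2021). Its analysis uses the three-lattice theorem (Lerner and Nazarov, 2019). Our lower bounds use fingerprinting (Bun et al., 2014; Dwork et al., 2015). The recursion behind Theorem 4 resembles that for batched bandits (Perchet et al., 2016).

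## 3 Background and Preliminaries

**Patch-Level Neighbors.** A dataset $x$ consists of $n$ images with real-valued pixels. Pixel labels count as image content. Two datasets are neighbors if they differ only inside one $H_R\times W_R$ rectangle of one image.

We divide each image into $m\times m$ *cells* of this size and measure lengths in cells. There are $N=nm^2$ cells in total. Every cell is a patch, and every patch meets at most $2\times2$ cells.

**Differential Privacy.** A mechanism is $\mu$-GDP if its outputs on neighbors are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. We use the following facts (Dong, Roth and Su, 2022).

- Adding $\mathcal N(0,(\Delta/\mu)^2I)$ to a function of $\ell_2$-sensitivity $\Delta$ is $\mu$-GDP.
- The values of $\mu^2$ add under adaptive composition.
- Four successive changes give $4\mu$-GDP, and hence KL divergence at most $8\mu^2$.

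Under $(\varepsilon,\delta)$-DP, four changes give $(4\varepsilon,4e^{3\varepsilon}\delta)$-DP. We call a mechanism *$\mu$-private* if it is $\mu$-GDP, or if $\mu\le1$ and it is $(\mu,\mu/\sqrt d)$-DP. Our mechanisms are $\mu$-GDP, and our lower bounds hold for all $\mu$-private mechanisms. Throughout,
$$K=\sqrt d/\mu,\qquad \eta=K/N .$$

**Models.** A *crop* is an axis-parallel rectangle of pixels in one image, possibly extending into padding. A *model* assigns to each cell $p$ and each crop $C$ meeting $p$ a vector $g_x(p,C)\in\mathbb R^d$ of Euclidean norm at most $1$. This vector depends on $x$ only through the pixels in $C$. It represents the gradient of the loss on $p\cap C$ when the network is run on $C$.

Writing $I_p$ for the whole image containing $p$, our target is
$$G(x)=\frac1N\sum_p g_x(p,I_p).$$
The *error* of a mechanism $M$ on $x$ is $\mathbb E\|M(x)-G(x)\|$.

## 4 Optimal Privacy via Adaptive Cropping

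We first quantify how much a model relies on context. We then define the mechanism and show that this quantity determines the optimal error.

### 4.1 Context Profiles

**Definition 1.** For $\ell\ge0$, partition the plane of each image into dyadic blocks of side $2^\ell$. The *window* $W_\ell(p)$ is the block containing $p$ together with its eight neighbors. Let $L=\lceil\log_2m\rceil$ and
$$g_\ell(p)=g_x\big(p,W_\ell(p)\cap I_p\big),\qquad 0\le\ell\le L.$$
We set $W_{-1}(p)=\emptyset$ and $g_{-1}(p)=0$.

The windows of $p$ are nested, and $g_L(p)=g_x(p,I_p)$. In this section, windows have levels $0,\dots,L$.

For a set $S$ of cells, let $\ell(p,S)$ be the largest $\ell\in\{-1,\dots,L\}$ such that $W_\ell(p)$ avoids $S$. We write $\ell(p,y)$ when $S=\{y\}$.

**Definition 2.** The *context profile* of a model and dataset is
$$\omega_p(\ell)=\max_{\ell\le j\le L}\|g_j(p)-g_L(p)\|,\qquad -1\le\ell\le L.$$
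Its *cost of avoiding $k$ patches* is
$$\Phi(k)=\Phi_\omega(k)=\max_{|S|\le k}\ \frac1N\sum_p\omega_p\big(\ell(p,S)\big).$$

In words, an adversary marks $k$ cells, and each cell retreats to its largest unmarked window. The summand for $S\cup S'$ is the larger of those for $S$ and $S'$. Hence $\Phi$ is nondecreasing and subadditive.

### 4.2 Adaptive Cropping as a Mechanism

**Definition 3.** The *influence* of a cell $y$ on $p$ inside a window $W$ is
$$D_W(p,y)=\max\big\{\|g_j(p)-g_{\ell(p,y)}(p)\| : 0\le j\le L,\ y\in W_j(p)\subseteq W\big\},$$
with $\max\emptyset=0$. The *load* of $W$ is
$$\Lambda(W)=\max_y\frac1N\sum_pD_W(p,y).$$
Given $\tau\ge0$, a window is *light* if its load is at most $\tau$, and *heavy* otherwise. Let $\lambda(p)$ be the level of the largest light window of $p$, or $-1$ if there is none. The *adaptively cropped gradient* is
$$A_\tau(x)=\frac1N\sum_pg_{\lambda(p)}(p).$$

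Computing $A_\tau$ takes $N(L+1)$ evaluations of $g$ and polynomial post-processing. A change to one patch can alter the crops of many cells at many scales. Nevertheless, the sensitivity does not depend on the number of scales.

**Lemma 1.** For every model, $A_\tau$ has patch-level sensitivity at most $72\tau$.

*Proof.* See Appendix A.1.

To control the bias, we count the cells responsible for heavy windows.

**Lemma 2.** There is a nonnegative integer $b_\tau(x)$, computable from the loads and equal to zero if no window is heavy, such that:

1. $b_\tau$ has patch-level sensitivity at most $4$,
2. $\|A_\tau(x)-G(x)\|\le\Phi(9b_\tau)$,
3. if $b_\tau\ge k$ for an integer $k\ge1$, then $k\tau<2\Phi(k)$.

*Proof.* See Appendix A.2.

### 4.3 The Optimal Error

**Theorem 1.** Let $k=\lceil K\rceil$.

(a) Given $\varphi\ge0$, set $\tau=2\varphi/k$. The mechanism $A_\tau(x)+\mathcal N(0,(72\tau/\mu)^2I)$ is $\mu$-GDP for every model. Its error is at most $153\varphi$ whenever $\Phi(k)\le\varphi$.

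(b) Let $0<\beta\le1/4$ and $s=\lceil\log_2\log_2(N/\beta)\rceil$, and suppose $d\ge64s\ln(s/\beta)$. There is a single mechanism, $\mu$-GDP for every model, whose error on every model and dataset is at most
$$435\,\big(\Phi(k)+\beta\big).$$

*Proof.* See Appendix A.3.

Part (b) needs no knowledge of the profile. For polynomially small $\beta$, its condition is $d\gtrsim\log N\log\log N$.

**Tightness.** The next result shows that knowing both the model and a bound on the profile can save only a constant factor.

**Theorem 2.** Let $K\ge2100$. Let $\omega_p(\ell)\in[0,2]$ be any array that is nonincreasing in $\ell$ and vanishes at $\ell=L$. There are a model and a family of datasets, all with context profile entrywise at most $\omega$, such that every $\mu$-private mechanism has error at least
$$c\,\Phi_\omega(\lceil K\rceil)$$
on one of them. The constant $c>0$ is absolute.

*Proof.* See Appendix B.2.

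**Generalization to Training.** Suppose $g$ depends on a parameter $\theta$ in the unit ball, and $G$ is the gradient of a convex full-image loss $F_x(\theta)$.

**Corollary 1.** For every $\varphi\ge0$ and $T\ge1$, gradient descent with adaptive cropping gives a $T$-step $\mu$-GDP algorithm satisfying
$$\mathbb EF_x(\hat\theta)-\min_{\|\theta\|\le1} F_x(\theta)\le162\varphi+T^{-1/2}$$
whenever $\Phi(\lceil K\rceil)\le\varphi$ at every $\theta$. Conversely, the lower bounds of Theorems 2–4 hold for the excess loss, already for linear losses.

*Proof.* See Appendices A.4 and B.1.

## 5 Privacy-Utility Tradeoffs

We now compare the optimum with random cropping, on classes defined without reference to our windows. For an integer $u\ge1$, let $B(p,u)$ consist of the cells of $I_p$ within $\ell_\infty$-distance $u$ of $p$. Define
$$\psi_p(u)=\sup_{C\supseteq B(p,u)}\|g_x(p,C)-g_x(p,I_p)\|.$$

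**Definition 4.** For $\alpha>0$ and $1\le q\le\infty$, the class $\mathcal F(\alpha,q)$ contains the model-dataset pairs with
$$\Big(\frac1N\sum_p\psi_p(u)^q\Big)^{1/q}\le u^{-\alpha}\quad\text{for all }u\ge1.$$
For $q=\infty$, the left side is $\max_p\psi_p(u)$.

Thus $\alpha$ measures how fast the need for context decays, and $q$ measures how evenly it is spread over cells. In this section we assume $2100\le K\le N/4$ and put
$$\rho=\min\big\{m,\lfloor1/(2\sqrt\eta)\rfloor\big\}.$$
Implicit constants depend only on $\alpha$ and $q$.

### 5.1 Influence of Context Decay

**Theorem 3.** The minimax error of $\mu$-private mechanisms on $\mathcal F(\alpha,q)$ has order
$$\sum_{\ell\ge0:\ 2^\ell\le\rho}h(2^\ell),\qquad h(u)=\min\big\{\eta u^2,\ (\eta u^2)^{1-1/q}u^{-\alpha}\big\}.$$
For images with $m^2\ge1/\eta$, this has order
$$\begin{cases}
\eta^{\alpha/2}&\text{if }\alpha<2-2/q,\\
\eta^{\alpha/2}\log(1/\eta)&\text{if }\alpha=2-2/q,\\
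\eta^{\alpha q/(\alpha q+2)}&\text{if }\alpha>2-2/q,
\end{cases}$$
where the last exponent is $1$ for $q=\infty$.

*Proof.* See Appendix B.3.

In particular, under uniform decay faster than quadratic, using the whole image costs only a constant factor more than using no context.

### 5.2 Influence of the Number of Crop Shapes

**Definition 5.** A mechanism *uses $J$ shapes* if it accesses the data only through values $g_x(p,C)$, where the height and width of $C$ come from a list of $J$ pairs. The list is fixed before the model and data are given. In training, the corresponding losses may also be read.

Crop positions, the number of queries and all further processing are unrestricted. DP-SGD with random cropping uses one shape, for any padding, batch size, clipping rule and number of steps.

**Theorem 4.** Let $\Sigma_J=\sum_{i=0}^J(\alpha/2)^i$. Every $\mu$-private mechanism using $J$ shapes has worst-case error $\Omega(\eta\rho^{2/\Sigma_J})$ on $\mathcal F(\alpha,\infty)$. If $m^2\ge1/\eta$, this is
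$$\Omega\big(\eta^{\,1-1/\Sigma_J}\big),$$
and a $\mu$-GDP mechanism using $J$ shapes has error at most $257J\,\eta^{\,1-1/\Sigma_J}$.

*Proof.* See Appendix B.4.

For $m^2\ge1/\eta$ and $q=\infty$, the two theorems give the following rates.

| Decay | One shape | Two shapes | Adaptive cropping |
|---|---|---|---|
| $\alpha=1$ | $\eta^{1/3}$ | $\eta^{3/7}$ | $\eta^{1/2}$ |
| $\alpha=2$ | $\eta^{1/2}$ | $\eta^{2/3}$ | $\eta\log(1/\eta)$ |
| $\alpha=4$ | $\eta^{2/3}$ | $\eta^{6/7}$ | $\eta$ |

The gap to the optimal exponent is $1/\Sigma_J-\max\{0,1-\alpha/2\}\ge e^{-O(J)}$. Reaching the optimum within a constant therefore requires $\Omega(\log\log(1/\eta))$ shapes.

The one-shape rate $\eta^{\alpha/(\alpha+2)}$ holds for every $q$. Indeed, $\mathcal F(\alpha,\infty)\subseteq\mathcal F(\alpha,q)$, and the upper bound for $J=1$ uses only the average of $\psi_p$. By Theorem 3, a single shape is thus rate-optimal exactly when $q=1$.

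## 6 Limitations and Future Work

Our results are theoretical, and the constants are not optimized. Adaptive cropping uses full batches and per-cell gradients, so it is more expensive than random cropping. The loss must be a sum over locations, and the training upper bound requires convexity.

The lower bounds store $d$ bits in a pixel. This is allowed in the real-valued image space of Durmaz et al. (2026), but quantized images may admit smaller error when $d$ is very large.

Finally, $\Phi$ is defined through dyadic windows. Theorems 3 and 4 do not depend on this choice. We do not know whether Theorem 1 holds with an absolute constant for exactly centered windows.

## 7 Conclusion

We determined the cost of context under patch-level differential privacy. It equals, up to a constant, the cost of cropping around $\sqrt d/\mu$ patches, and a content-dependent stopping rule attains it. Although the privacy analysis of random cropping is tight, its accuracy can be polynomially worse than the optimum. Closing this gap requires comparing gradients across crop sizes.

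## A Proofs for Adaptive Cropping

We use two properties that follow directly from Definition 3. The load $\Lambda(W)$ depends only on the pixels in $W$, and it is monotone under inclusion of windows. In particular, the light windows of $p$ are exactly those of level at most $\lambda(p)$.

We also need the three-lattice theorem, whose short proof we recall.

**Lemma 3** (Lerner and Nazarov, 2019). The windows can be given nine colors so that any two of the same color are nested or disjoint.

*Proof.* In one dimension, a window is an interval $[a2^\ell,(a+3)2^\ell)$ with $a\in\mathbb Z$. Color it by its left endpoint modulo $3$. The intervals of level $\ell$ and color $i$ tile the line. Their endpoints are the integers congruent to $0$ modulo $2^\ell$ and to $i$ modulo $3$. These sets of endpoints shrink as $\ell$ grows, so the tilings are nested. In the plane, use the pair of colors. Windows of different images are disjoint. ∎

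### A.1 Proof of Lemma 1

First suppose $x$ and $x'$ differ only in the cell $y$. Define
$$A^y(x)=\frac1N\sum_pg_{\min\{\lambda(p),\,\ell(p,y)\}}(p).$$
The index is the level of the largest light window of $p$ that avoids $y$. Both this level and the gradient at it are determined by pixels outside $y$. Hence $A^y(x)=A^y(x')$.

The terms of $A_\tau(x)$ and $A^y(x)$ can differ only for cells $p$ with $y\in W_{\lambda(p)}(p)$. Group these cells by the color of $W_{\lambda(p)}(p)$.

Within a group, all these windows contain $y$. By Lemma 3 they are contained in the largest of them, say $V$, which is light. The group therefore contributes at most
$$\frac1N\sum_{p\text{ in the group}}\|g_{\lambda(p)}(p)-g_{\ell(p,y)}(p)\|\le\frac1N\sum_pD_V(p,y)\le\tau.$$

Thus $\|A_\tau(x)-A^y(x)\|\le9\tau$, and the same holds for $x'$. Changing one cell moves $A_\tau$ by at most $18\tau$. A patch can be changed in four such steps. ∎

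### A.2 Proof of Lemma 2

For each color, take the least number of cells needed to meet all heavy windows of that color. Let $b_\tau$ be the largest of these nine numbers.

The inclusion-minimal heavy windows of a color are pairwise disjoint by Lemma 3, and every heavy window of that color contains one of them. So the number for that color equals the number of its minimal heavy windows.

**Part 1.** Changing a cell $y$ affects only the loads of windows containing $y$. Adding $y$ to a hitting set for one dataset gives a hitting set for the other. Thus $b_\tau$ changes by at most $1$ per cell, and by at most $4$ per patch.

**Part 2.** Let $S$ be the union of the nine minimum hitting sets. Every window avoiding $S$ is light, so $\lambda(p)\ge\ell(p,S)$. Therefore $\|g_{\lambda(p)}(p)-g_L(p)\|\le\omega_p(\ell(p,S))$. Average over $p$.

**Part 3.** There are $k$ disjoint heavy windows $V_1,\dots,V_k$. Let $y_i$ attain the load of $V_i$, and put $S=\{y_1,\dots,y_k\}$. The triangle inequality through $g_L(p)$ gives
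$$D_{V_i}(p,y_i)\le2\omega_p(\ell(p,y_i))\le2\omega_p(\ell(p,S)).$$
The left side vanishes unless $p\in V_i$. Since the windows are disjoint, summing gives $k\tau<\sum_i\Lambda(V_i)\le2\Phi(k)$. ∎

### A.3 Proof of Theorem 1

**Part (a).** Privacy follows from Lemma 1. If $\Phi(k)\le\varphi$, Lemma 2(3) gives $b_\tau<k$. The bias is then at most $\Phi(9k)\le9\varphi$. The expected norm of the noise is at most $72\tau K\le144\varphi$.

**Part (b).** If $k>N$, output $0$. Its error is $\|G(x)\|\le\Phi(N)=\Phi(k)$.

Otherwise, let $\tau_j=2^{1-j}$. Every load is at most $2$, so $b_{\tau_0}=0$. Start with $j_-=0$ and $j_+=2^s$, and repeat the following $s$ times:

1. Set $j=(j_-+j_+)/2$ and compute $b_{\tau_j}+\mathcal N(0,32s/\mu^2)$.
2. If the result is at most $2k$, set $j_-=j$. Otherwise set $j_+=j$.

At the end $j_+=j_-+1$. With $\tau=\tau_{j_-}$, output the projection of
$$A_\tau(x)+\mathcal N\big(0,2(72\tau/\mu)^2I\big)$$
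onto the unit ball. By Lemmas 2(1) and 1, the search and the final release are each $\mu/\sqrt2$-GDP. Their composition is $\mu$-GDP.

The probability that some search noise exceeds $k$ in absolute value is at most
$$2s\,e^{-k^2\mu^2/(64s)}\le2s\,e^{-d/(64s)}\le2\beta.$$
This event contributes at most $4\beta$ to the error. Outside it, $b_\tau\le3k$, so the bias is at most $27\Phi(k)$. It remains to bound $\tau$.

- If $j_+=2^s$, then $\tau=4\cdot2^{-2^s}\le4\beta/N\le4\beta/k$.
- Otherwise $b_{\tau/2}>k$, and Lemma 2(3) gives $\tau<4\Phi(k)/k$.

The final noise thus has expected norm at most $72\sqrt2\,\tau k\le408(\Phi(k)+\beta)$. Projection does not increase the error. Adding the three contributions proves the claim. ∎

### A.4 Proof of the Upper Bound in Corollary 1

Let $\tau=2\varphi/\lceil K\rceil$ and $\sigma=72\tau\sqrt T/\mu$. Run projected gradient descent from $\theta_1=0$ with step size $\gamma$, using $\hat G_t=A_\tau+\mathcal N(0,\sigma^2I)$ evaluated at $\theta_t$. This is $\mu$-GDP by composition.

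For a minimizer $\theta^*$, expanding $\|\theta_{t+1}-\theta^*\|^2$ and telescoping gives
$$\sum_{t\le T}\langle\hat G_t,\theta_t-\theta^*\rangle\le\frac1{2\gamma}+\frac\gamma2\sum_{t\le T}\|\hat G_t\|^2.$$
Here $\mathbb E\|\hat G_t\|^2\le1+d\sigma^2$, the conditional bias of $\hat G_t$ is at most $9\varphi$, and $\|\theta_t-\theta^*\|\le2$. Take $\gamma=(T(1+d\sigma^2))^{-1/2}$. By convexity, the average iterate has expected excess loss at most
$$18\varphi+\sqrt{(1+d\sigma^2)/T}\le162\varphi+T^{-1/2}.\qquad∎$$

## B Proofs of the Lower Bounds and Rates

Let $k_0=\lfloor K/2100\rfloor$, so that $k_0\ge K/4200$. Fix a surjection from pixel values onto $\{\pm1\}^d$. A cell *stores* $v$ if all its pixels take a fixed value that maps to $v$. When a model reads one of several pixels, it selects that pixel by a fixed rule.

The models below use the position of a crop and the index of its image. Both could instead be written into a color channel.

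### B.1 A Weighted Fingerprinting Lemma

The following is a version of the standard fingerprinting argument.

**Lemma 4.** Let $1\le k\le k_0$. Suppose datasets $x(v)$, indexed by $v_1,\dots,v_k\in\{\pm1\}^d$, satisfy
$$G(x(v))=\frac{\Gamma}{\sqrt d}\sum_iw_iv_i,\qquad \Gamma>0,\quad w_i\ge0,\quad\sum_iw_i=1.$$
Suppose that, when one $v_i$ changes, the output of a mechanism on $x(v)$ obeys the guarantee that $\mu$-privacy gives for four changes. Then its error is at least $\Gamma/4$ for some $v$. The same bound holds for the excess loss of $F(\theta)=-\langle\theta,G\rangle$ on the unit ball.

*Proof.* Draw $z$ uniformly from $[-1,1]^d$. Given $z$, draw all coordinates of all $v_i$ independently with $\mathbb Ev_i=z$. Put $U=\sum_iw_iv_i/\sqrt d$.

For estimation, let $Y$ be the output divided by $\Gamma$ and projected onto the unit ball. For training, let $Y$ be the output. We first show that
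$$\mathbb E\langle Y,v_i-z\rangle\le\kappa:=350\mu.\tag{1}$$

Let $Y'$ be obtained in the same way after resampling $v_i$ given $z$. Put $Z=\langle Y,v_i-z\rangle$ and $Z'=\langle Y',v_i-z\rangle$. Given $z$, the vector $Y'$ is independent of $v_i$. Hence $\mathbb EZ'=0$ and $\mathbb EZ'^2\le1$, and Hoeffding's lemma gives $\mathbb Ee^{tZ'}\le e^{t^2/2}$.

*Gaussian DP.* By convexity, the laws of $(z,v,Y)$ and $(z,v,Y')$ have KL divergence at most $8\mu^2$. The Donsker–Varadhan inequality gives $t\,\mathbb EZ\le8\mu^2+t^2/2$. Taking $t=4\mu$ yields $\mathbb EZ\le4\mu$.

*Approximate DP.* The two laws are $(\varepsilon',\delta')$-indistinguishable, with $\varepsilon'=4\mu$ and $\delta'=4e^3\mu/\sqrt d$. We have $|Z|,|Z'|\le2\sqrt d$ and $\mathbb EZ'_+=\mathbb EZ'_-\le1/2$. Integrating both tails gives
$$\mathbb EZ\le(e^{\varepsilon'}-e^{-\varepsilon'})\mathbb EZ'_++4\sqrt d\,\delta'\le\sinh(4\mu)+16e^3\mu\le350\mu,$$
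using $\mu\le1$. This proves (1).

Next, fix a coordinate $a$ and let $f(t)=\mathbb E[Y_a\mid z_a=t]$, a polynomial in $t$. Differentiating the probabilities $(1+tv_{ia})/2$ shows that
$$(1-t^2)f'(t)=\mathbb E\Big[Y_a\sum_i(v_{ia}-t)\,\Big|\,z_a=t\Big].$$
Integrating by parts and summing over $a$ gives
$$2\,\mathbb E\langle Y,z\rangle=\sum_i\mathbb E\langle Y,v_i-z\rangle\le k\kappa\le\sqrt d/6.\tag{2}$$

For estimation, $\|z\|\le\sqrt d$ and $\mathbb E\|z\|^2=d/3$. By (2),
$$\mathbb E\|Y-U\|\ge\mathbb E\langle U-Y,z\rangle/\sqrt d\ge\tfrac13-\tfrac1{12}=\tfrac14.$$

For training, Jensen's inequality gives $\mathbb E\|U\|\ge\mathbb E\|z\|/\sqrt d\ge\mathbb E\|z\|_1/d=1/2$. By (1) and (2), $\mathbb E\langle Y,U\rangle\le1/6+1/12$. The expected excess loss is therefore $\Gamma\,\mathbb E(\|U\|-\langle Y,U\rangle)\ge\Gamma/4$. ∎

All lower bounds below follow from Lemma 4, which proves the converse in Corollary 1.

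### B.2 Proof of Theorem 2

We start with a construction that is used again in Appendix B.3. Take a set $S$ of at most $k_0$ cells and amplitudes $a_p\in[0,1]$. Assign to each $p$ with $a_p>0$ a cell $s(p)\in S$ in the same image. Define
$$g_x(p,C)=\begin{cases}a_pv/\sqrt d&\text{if $a_p>0$ and $C$ meets $s(p)$, with $v$ read from $C\cap s(p)$},\\0&\text{otherwise.}\end{cases}\tag{3}$$

Let the cells of $S$ store $v_1,\dots,v_{|S|}$, and keep all other pixels fixed. Changing one $v_i$ changes one patch. By Lemma 4, some dataset in this family has error at least $\frac1{4N}\sum_pa_p$.

Now let $S$ attain $\Phi_\omega(k_0)$, and set $a_p=\omega_p(\ell(p,S))/2$. If $a_p>0$, then $\ell(p,S)<L$, and we choose $s(p)\in S\cap W_{\ell(p,S)+1}(p)$.

The context profile of (3) equals $a_p$ at levels up to $\ell(p,S)$ and vanishes above. It is therefore at most $\omega$. The error is at least $\Phi_\omega(k_0)/8$. Since $\lceil K\rceil\le4200k_0$, subadditivity completes the proof. ∎

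### B.3 Proof of Theorem 3

We use that $h(1)=\eta$, and that $h(u)$ and $h(u')$ are comparable whenever $u/u'\in[1/2,2]$.

**Upper bound.** Let $|S|\le\lceil K\rceil\le2K$. If $\ell(p,S)=\ell<L$, then $W_{\ell+1}(p)$ meets $S$. Each cell of $S$ lies in $W_{\ell+1}(p)$ for at most $9\cdot4^{\ell+1}$ cells $p$. The fraction of cells with $\ell(p,S)=\ell$ is therefore
$$f_\ell\le\min\{1,72\cdot4^\ell\eta\}.$$

Level $-1$ contributes at most $36\eta$ to $\Phi$, and level $L$ contributes nothing. For $j\ge\ell\ge0$ we have $W_j(p)\supseteq B(p,2^\ell)$, so $\omega_p(\ell)\le\psi_p(2^\ell)$. By Hölder's inequality, level $\ell$ contributes at most
$$\min\{2f_\ell,\ f_\ell^{1-1/q}2^{-\alpha\ell}\}.$$

This is $O(h(2^\ell))$ for $2^\ell\le\rho$. Levels with $\rho<2^\ell<m$ occur only if $\rho<m$, in which case $1/16\le\eta\rho^2\le1/4$. They contribute $O(\rho^{-\alpha})=O(h(\rho))$ in total. Theorem 1(a) now gives the upper bound.

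**Lower bound.** For any integer $1\le e\le\rho$, the images contain at least
$$n\lfloor m/e\rfloor^2\ge N/(4e^2)\ge K\tag{4}$$
disjoint squares of side $e$. Take $k_0$ such squares of side $\rho$, and let $S$ contain one corner cell of each.

Use model (3), where $s(p)$ is the chosen corner of the square containing $p$. Outside the squares, set $a_p=0$. At distance $u$ from $s(p)$, set $a_p=a(u)$, where
$$a(0)=1,\qquad a(u)=c\min\{1,u^{-\alpha}(\eta u^2)^{-1/q}\}=\frac{c\,h(u)}{\eta u^2}\quad(u\ge1),$$
and $c=\min\{1,\alpha/3\}$.

Each square has $2u+1$ cells at distance $u<\rho$. For such a cell, $\psi_p(t)\le a(u)$, and $\psi_p(t)=0$ once $t\ge u$. For $q<\infty$, it follows that
$$\frac1N\sum_p\psi_p(t)^q\le\eta\sum_{u>t}3u\,a(u)^q\le3c^q\sum_{u>t}u^{-\alpha q-1}\le t^{-\alpha q}.$$
For $q=\infty$, use $a(u)\le u^{-\alpha}$. So the instances lie in $\mathcal F(\alpha,q)$. The error is at least
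$$\frac{k_0}{4N}\sum_{u<\rho}(2u+1)a(u)\gtrsim\eta+\sum_{1\le u<\rho}\frac{h(u)}u\gtrsim\sum_{2^\ell\le\rho}h(2^\ell).$$

**Evaluation.** If $m^2\ge1/\eta$, then $\rho$ has order $\eta^{-1/2}$. Let $u_*=\eta^{-1/(\alpha q+2)}$. We have $h(u)=\eta u^2$ for $1\le u\le u_*$, and $h(u)=\eta^{1-1/q}u^{2-2/q-\alpha}$ beyond.

If the last exponent is negative, the sum has order $h(u_*)=\eta^{\alpha q/(\alpha q+2)}$. If it is positive, the sum has order $h(\eta^{-1/2})=\eta^{\alpha/2}$. If it is zero, the sum has order $\eta^{\alpha/2}(1+\log(\eta^{-1/2}/u_*))$, which is of order $\eta^{\alpha/2}\log(1/\eta)$. ∎

### B.4 Proof of Theorem 4

**Lower bound.** Let $c_1\le\dots\le c_J$ be the shorter sides of the listed shapes, and put $c_0=0$ and $c_{J+1}=\infty$. Let $j^*$ be the first index with $c_{j^*}\ge\rho$. For $0\le j\le j^*$, set
$$e_j=\max\{1,\min\{\lfloor c_j\rfloor,\rho\}\}.$$
Then $e_0=1$ and $e_{j^*}=\rho$. We build one hard family for each $1\le j\le j^*$. Its signal is invisible to crops that are too small, while every larger listed crop sees it through a few common cells.

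By (4), choose disjoint squares $Q_1,\dots,Q_{k_0}$ of side $e_j$. Put
$$a=\max\{1,c_{j-1}\}^{-\alpha}\ge(2e_{j-1})^{-\alpha}.$$
If $p\in Q_i$ and the shorter side of $C$ exceeds $c_{j-1}$, let $g_x(p,C)=av/\sqrt d$. The vector $v$ is read from a pixel of $C$ in a corner cell of $Q_i$ if there is one, and from $C\cap p$ otherwise. In all other cases, let $g_x(p,C)=0$. In the dataset $x(v)$, every cell of $Q_i$ stores $v_i$, and all other pixels are fixed.

*Membership in the class.* We have $c_{j-1}<\rho\le m$. A crop containing $B(p,u)$ has both sides at least $\min\{u+1,m\}$. Hence $\psi_p(u)=0$ for $u\ge c_{j-1}$. For $1\le u<c_{j-1}$, we have $\psi_p(u)\le a\le u^{-\alpha}$. So the family lies in $\mathcal F(\alpha,\infty)$.

*Privacy of a whole square.* Consider a crop of a listed shape whose shorter side exceeds $c_{j-1}$. If it meets $Q_i$, it meets a corner cell of $Q_i$. This is trivial when $e_j=1$. Otherwise both its sides are at least $c_j\ge e_j$, so along each axis it contains an end of $Q_i$.

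The answers to all permitted queries therefore depend only on the corner cells. Let $x^\circ(v)$ agree with $x(v)$ on these cells and be fixed elsewhere. The mechanism has the same output law on $x(v)$ and $x^\circ(v)$. Changing $v_i$ changes at most four patches of $x^\circ(v)$. Thus Lemma 4 applies with $\Gamma=ak_0e_j^2/N$.

*Recursion.* Write the worst-case error as $E\eta\,2^{-\alpha}/16800$. We have shown that
$$e_j^2\le E\,(e_{j-1}^2)^{\alpha/2},\qquad1\le j\le j^*.$$
The case $j=1$ gives $E\ge1$. By induction, $\rho^2\le E^{\Sigma_{j^*-1}}\le E^{\Sigma_J}$. This proves the lower bound. If $m^2\ge1/\eta$, then $\rho^2\ge1/(16\eta)$, which gives its second form.

**Upper bound.** Let $E=\eta^{-1/\Sigma_J}$ and $u_j=E^{\Sigma_{j-1}/2}$ for $1\le j\le J$. Then
$$u_1^2=E,\qquad u_j^2=E\,u_{j-1}^{\alpha}\quad(j\ge2),\qquad u_J^{-\alpha}=\eta E.$$
Put $\ell_j=\lceil\log_2u_j\rceil$, $z_0(p)=0$ and $z_j(p)=g_x(p,W_{\ell_j}(p))$. These windows include their padding, so at most $J$ shapes occur.

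With $\kappa_1=1$ and $\kappa_j=2u_{j-1}^{-\alpha}$ for $j\ge2$, apply the Gaussian mechanism to
$$\frac1N\sum_p\sum_{j=1}^J\operatorname{Clip}\big(z_j(p)-z_{j-1}(p),\kappa_j\big),$$
where $\operatorname{Clip}(\cdot,\kappa)$ projects onto the ball of radius $\kappa$.

A patch meets at most $16$ windows of level $\ell$, and each serves at most $4^\ell$ cells. Since $4^{\ell_j}\kappa_j\le8E$, the sensitivity for every model is at most
$$\frac{32}N\sum_j4^{\ell_j}\kappa_j\le\frac{256JE}N.$$
The noise therefore has expected norm at most $256J\eta E$.

On $\mathcal F(\alpha,\infty)$ no clipping occurs, so the inner sum telescopes to $z_J(p)$. The bias is at most $u_J^{-\alpha}=\eta E$. The total error is at most $257J\,\eta^{1-1/\Sigma_J}$. ∎
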